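# The Cost of Multirate Sampling in First-Order Causal Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sensors of a network rarely share a sampling period. Costanzo and Yağan reduce such a network to one whose processes are either fully measured or hidden, at the price of multiplying the number of nodes by the least common multiple $Q$ of the periods. We ask how much of this price is necessary for deciding the conditional independence statements of a given first-order system. For periods $\tau_1<\dots<\tau_k$, the answer is governed by $\kappa=\max_m \operatorname{lcm}(\tau_1,\dots,\tau_m)/\tau_m$. We give an algorithm whose running time is $\kappa$ times a polynomial in the input length. It is polynomial whenever each period divides the next, however large $Q$ is. Conversely, for every set of periods, we encode any quantified Boolean formula in at most $\log_2\kappa$ variables as one Granger noncausality statement about a stable linear Gaussian system sampled with exactly those periods. Under the Strong Exponential Time Hypothesis, the exponent of $\kappa$ cannot be lowered, and for any fixed number $k\ge2$ of periods the optimal exponent of $Q$ is $1-1/k$.**

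***Index Terms*—Computational complexity, d-separation, directed information, graphical models, multirate sampling**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $[p]$ | $\{0,1,\dots,p-1\}$ |
| $\sigma[s:t]$ | The word $\sigma[s]\sigma[s+1]\cdots\sigma[t]$ |
| $\Pi$ | The set of distinct sampling periods $\tau_1<\dots<\tau_k$ |
| $Q_m$ | $\operatorname{lcm}(\tau_1,\dots,\tau_m)$, with $Q_0=1$ and $Q=Q_k$ |
| $L$ | Input length, with graphs listed explicitly and numbers in binary |

## I. Introduction

COMPARING a proposed structure with passively collected data requires knowing which independence statements the structure predicts. When sensors report at different rates, the predictions depend on the sampling schedule as well as on the structure.

Costanzo and Yağan [1, Claim 2] handle this by a change of coordinates. A periodically sampled Causal Dynamic Graph (CDG) with $p$ processes becomes a CDG with $Qp$ processes, each fully measured or fully hidden. We call this *lifting*. They note that it grows with the periods and that special cases may allow something smaller. Since $Q$ can be exponential in the length of the system's description, it matters how far lifting can be improved.

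We answer this question for first-order systems and for the statements on which the learning algorithm of [1] relies. The answer depends on the *beat number*

$$\kappa(\Pi)=\max_{1\le m\le k}\frac{Q_m}{\tau_m}.\tag{1}$$

Our first result is an algorithm that decides such a statement in time $\kappa L^{O(1)}$. In the same time it computes the whole directed information graph [2] that the structure predicts for the sampled data. A randomized version decides the actual independence in a linear Gaussian system with rational parameters, with no faithfulness assumption.

Our second result is a lower bound that leaves the choice of periods to the reader. Any set $\Pi$ supports a system of polynomial size in which one statement evaluates a given quantified formula in $\lfloor\log_2\kappa(\Pi)\rfloor$ variables. Under the Strong Exponential Time Hypothesis (SETH), the exponent of $\kappa$ in our algorithm is therefore optimal. With two periods, for example, the factor $Q$ can be reduced to $\sqrt Q$, and under SETH to no smaller power of $Q$.

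Section II collects the tools we use, and Section III discusses earlier work. Section IV defines the problem. Section V presents the algorithm, Section VI proves the lower bound, and Section VII concludes.

## II. Background on Separation and Complexity

### A. Two Criteria for d-Separation

Let $A$, $Z$ and $\{b\}$ be disjoint node sets in a finite directed acyclic graph. If $b$ is d-separated from $A$ given $Z$, then the corresponding independence holds in every functional causal model with that graph. The algorithm uses the first criterion below, and the lower bound uses the second.

**Fact 1** (Bayes ball [3]). *The* **ball graph** *has a root $\star$, two vertices $v^\uparrow,v^\downarrow$ for each node $v$, and these arcs:*

- *$\star\to v^\uparrow$ for $v\in A$;*
- *for $v\notin Z$: $v^\downarrow\to w^\downarrow$ and $v^\uparrow\to w^\downarrow$ for each child $w$, and $v^\uparrow\to u^\uparrow$ for each parent $u$;*
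- *for $v\in Z$: $v^\downarrow\to u^\uparrow$ for each parent $u$.*

*The separation holds if and only if neither $b^\uparrow$ nor $b^\downarrow$ is reachable from $\star$.*

**Fact 2** (Moralization [4]). *Restrict the graph to $A\cup Z\cup\{b\}$ and its ancestors, join nodes that have a common child, drop all directions, and delete $Z$. The separation holds if and only if no path joins $A$ to $b$ in the result.*

### B. Tools from Complexity Theory

A quantified Boolean formula (QBF) consists of quantifiers on $z_1,\dots,z_N$, in that order, followed by a formula $\psi$ in conjunctive normal form. Deciding its truth is PSPACE-complete [5].

SETH [6] implies that, for every $\varepsilon>0$, satisfiability of $\psi$ cannot be decided in time $2^{(1-\varepsilon)N}|\psi|^{O(1)}$. When discussing randomized algorithms we mean the randomized form of this hypothesis.

**Fact 3** ([7], [8]). *The following are computable in logarithmic space: the sum of a list of binary integers; the product, quotient and remainder of two binary integers; and the binary expansion of an integer $0\le y<2^r$, given its residues modulo the first $r$ primes.*

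Functions computable in logarithmic space are closed under composition.

## III. Limitations of Existing Results

### A. Time Series Graphs

Lifting is classical in multirate control [9]. Reiter [10] has recently used it to identify causal effects from temporally incomplete observations. As in [1], the resulting model has one node for each process and each phase of a common period.

Gerhardus et al. [11] answer separation queries in infinite time series graphs by projecting onto a finite window that contains the query. Jahn et al. [12] bound the window needed for causal identification. Neither determines the cost of conditioning on an entire multirate history.

The hardness results we know of in this area concern other tasks, such as finding a structure consistent with the directed edges of a subsampled graph [13], or deciding Markov equivalence of local independence graphs [14].

### B. Lower Bounds for Systems with Clocks

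The closest techniques come from verification. Göller and Lohrey [15] prove PSPACE lower bounds by running a counter through all assignments and recovering its bits from small residues with Fact 3. Göller and Hilaire [16] store such a counter in the difference between two clocks that their automaton can reset. Austin et al. [17] evaluate a QBF along the time axis of a graph whose edges are switched by Presburger formulas. Lemma 2 builds on these ideas.

In those works the reduction designs its own clocks or guards. Here the periods are prescribed, the clocks cannot be reset, and the dynamics are unaffected by them. Our contributions are the parameter $\kappa$, the algorithm that attains it, and a reduction that extracts all $\lfloor\log_2\kappa\rfloor$ variables from an arbitrary set of periods.

## IV. Multirate Causal Dynamic Graphs

### A. The Model and Its Statements

We use the first-order case of the model in [1].

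**Definition 1.** *A* **structure** *consists of a directed graph $\mathcal G^C$ of lagged arrows and a directed acyclic graph $\mathcal G^I$ of instantaneous arrows, both on $[p]$. A* **first-order CDG** *with this structure satisfies*

$$x_j[t]=f_j\big(x_{\rho^C(j)}[t-1],\,x_{\rho^I(j)}[t],\,w_j[t]\big),\qquad t\ge0.\tag{2}$$

*Here $\rho^C,\rho^I$ denote parent sets, the noises are mutually independent, and lagged arguments are absent at $t=0$. The graph $\mathcal G$ on $[p]\times\mathbb N$ has arrows $(i,t-1)\to(j,t)$ for $i\in\rho^C(j)$ and $(i,t)\to(j,t)$ for $i\in\rho^I(j)$. The nodes with time index $t$ form* **slice** *$t$.*

**Definition 2.** *Each process is either* **hidden** *or a* **sensor**. *A sensor has a period $\tau\ge1$ and a phase $\phi\in[\tau]$, and is measured at the times $t\equiv\phi\pmod\tau$. The* **schedule** *$\sigma$ is the infinite word whose letter $\sigma[t]$ is the set of sensors measured at time $t$.*

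The strictly spatially latent systems of [1] are those with $\Pi=\{1\}$. As in the input/output (I/O) structure of [1], we give each process a past and a present.

**Definition 3.** *A* **statement** *$x_j[t]\perp\!\!\!\perp A\mid Z$ consists of a measured node $(j,t)$ and disjoint sets $A,Z\subset[p]\times\{-,+\}$ that omit $(j,+)$. The symbol $(i,-)$ stands for all measured nodes $(i,s)$ with $s<t$. The symbol $(i,+)$ stands for $(i,t)$ if that node is measured, and for nothing otherwise. The statement is* **implied** *if the corresponding d-separation holds in $\mathcal G$.*

This includes both tests of the Extended Directed Information algorithm [1, (9) and (10)], applied to the available measurements. By Fact 2, slices after $t$ are irrelevant.

**Definition 4.** *The* **Granger statement** *from $i$ to $j$ at time $t$ has $A=\{(i,-)\}$ and $Z=\{(l,-):l\ne i\}$. The* **sampled directed information (DI) graph** *has an arrow $i\to j$ if this statement is not implied at some time when $j$ is measured.*

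### B. The Beat Number

By (1), $\kappa=1$ exactly when each period divides the next. Sensors reporting every millisecond, second, minute and hour have $Q=3{,}600{,}000$ but $\kappa=1$.

For two periods, $\kappa=\tau_1/\gcd(\tau_1,\tau_2)$. In general the maximum need not occur at $m=k$: for $K\ge2$, the set $\{K,K+1,K(K+1)\}$ has $Q/\tau_k=1$ but $\kappa=K$.

Since $Q_m\le\tau_m^m$, we have $Q_m/\tau_m\le Q_m^{1-1/m}$, and so

$$\kappa\le Q^{1-1/k}.\tag{3}$$

## V. Deciding Statements Without Lifting

### A. Compressing the Schedule

**Definition 5.** *A* **block program** *(or straight-line program) for a word is a list of* **blocks** *ending in that word. Each block is a letter or the concatenation of two earlier blocks. The* **size** *is the number of blocks. The* **depth** *of a block is the height of its tree of concatenations.*

The beat number measures how far the schedule can be compressed in this way.

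**Lemma 1.** *For $T\ge1$, a block program for $\sigma[0:T-1]$ of depth $(L+\log T)^{O(1)}$ can be built in time $\kappa(L+\log T)^{O(1)}$. If $T\ge2Q$, every block program for this word has size at least $\kappa$.*

*Proof.* We store the length of each block and use three operations.

- A balanced concatenation of $r$ blocks adds $r-1$ blocks and at most $\lceil\log_2r\rceil$ to the depth.
- An $r$th power, formed by repeated squaring, adds $O(\log r)$ to both size and depth.
- A contiguous subword of a block of depth $D$ splits into at most $2D+1$ existing blocks. They are found by descending to its two endpoints.

Let $W_m$ be the first $Q_m$ letters of the schedule of the sensors with period at most $\tau_m$, and let $W_0$ be the single letter $\varnothing$. Then $W_m$ differs from $W_{m-1}^{Q_m/Q_{m-1}}$ only where a sensor of period $\tau_m$ is measured. There are at most $pQ_m/\tau_m\le p\kappa$ such positions.

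Form the power, split the stretches between these positions into existing blocks, and concatenate them with the new letters. There are at most $Q$ nonempty pieces, so each stage adds $O(\log 2Q)$ to the depth. Hence all depths are $O(k\log 2Q)$, and each stage adds $O(p\kappa k\log 2Q)$ blocks. Finally, $\sigma[0:T-1]$ is a prefix of a power of $W_k$.

For the lower bound we count subwords, as in [18]. Assume $\kappa>1$, and let $m$ attain (1). The subword of length $\tau_m$ starting at $s$ contains a measurement by a sensor of each period $\tau_1,\dots,\tau_m$, so it determines $s\bmod Q_m$. Thus $\sigma[0:T-1]$ has at least $Q_m$ distinct subwords of length $\tau_m$. Each of them straddles the concatenation point of some block, and at most $\tau_m-1$ straddle any one such point. The size is therefore at least $Q_m/\tau_m$. □

### B. The Block Summary Algorithm

We attach to each block a small *summary* of its effect on the neighboring slices. The summaries extend Shepherdson's crossing tables [19]. Evaluating such tables along a block program is a standard technique [20].

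---
**Algorithm 1** Block Summary

1. Build a block program for the required prefix of $\sigma$ by Lemma 1.
2. Compute the summary of each letter directly.
3. Compute the summary of each block $UV$ from those of $U$ and $V$.
4. Read the answer from the summary of the last block.

---

### C. Proof of Correctness

**Theorem 1.** *For first-order structures with arbitrary periods and phases, each of the following tasks can be done in time $\kappa L^{O(1)}$:*

*(a) deciding whether a given statement is implied;*

*(b) computing the sampled DI graph;*

*(c) deciding, by a randomized algorithm with error probability at most $1/3$, whether a given statement is true in a given linear Gaussian CDG with rational coefficients and positive rational noise variances.*

*Proof.* We specify a summary for each task.

1\) *(Task (a).)* Before time $t$, the letter of a slice determines which of its nodes lie in $A$ and $Z$. It therefore determines the ball graph arcs that leave the slice and the arcs that enter it from $\star$.

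Place a word $U$ on slices $0,\dots,|U|-1$, with an extra slice on each side. An *entry* is $\star$ or a vertex in the first or last slice of $U$. An *exit* is a vertex in an extra slice. The *height* of a walk is the largest slice index among its vertices, ignoring $\star$ and the final vertex. Let $h_U(\xi,\eta)$ be the least height of a walk from the entry $\xi$ to the exit $\eta$ through vertices of $U$, or $\infty$ if there is none. This table has $O(p^2)$ values.

A walk in $UV$ splits, at the arcs between $U$ and $V$, into walks counted by $h_U$ or $h_V$. Conversely, such walks can be concatenated. So $h_{UV}$ is obtained by minimizing the largest weight along paths in a graph on $O(p)$ vertices, with weights $h_U$ and $|U|+h_V$. This takes polynomial time.

If $t=0$, apply Fact 1 directly. Otherwise, compute the table of $\sigma[0:t-1]$, discard the exits to slice $-1$, and attach slice $t$ with its own parts of $A$ and $Z$. Fact 1 becomes a search on $O(p)$ vertices.

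2\) *(A finite horizon for task (b).)* Fix $i$ and $j$, and use the sets $A,Z$ of their Granger statements. For $n\ge1$, let $R_n$ be the set of pairs $(\xi,\eta)$ with finite value in the table of $\sigma[0:nQ-1]$, where $\xi$ is $\star$ or lies in the last slice, and $\eta$ lies in the following slice.

Shifting walks by $Q$ shows that $R_n\subseteq R_{n+1}$. Moreover, $R_{n+1}$ is a function of $R_n$ that does not depend on $n$. There are $2p(2p+1)$ possible pairs, so $R_n$ is constant for $n\ge7p^2$. The answer at time $nQ+r$, for $r\in[Q]$, depends only on $R_n$ and $r$. It therefore suffices to examine times $t<8p^2Q$.

3\) *(All of these times at once.)* Call $(l,s)^\downarrow$ *terminal* if $j$ is measured at time $s$, and $l$ is $j$ or an ancestor of $j$ in $\mathcal G^I$. A *record walk* ends at a terminal vertex in a strictly later slice than all its other vertices.

The Granger statement at time $t$ has no node of $A\cup Z$ in slice $t$. A walk that enters this slice can thus only continue along arrows. Hence the statement fails to be implied exactly when some record walk from $\star$ ends in slice $t$.

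For $\xi$ equal to $\star$ or in the first slice of $U$, let $e_U(\xi)$ be the last slice in which a record walk from $\xi$ inside $U$ ends, or $-\infty$ if there is none. We claim that $e_{UV}(\xi)$ is the largest of the following:

- $e_U(\xi)$;
- $|U|+e_V(\star)$, if $\xi=\star$;
- $|U|+e_V(\eta)$, for each $\eta$ in the first slice of $V$ that is reached from $\xi$ by a walk in $UV$ whose last arc leaves $U$ and whose height is less than $|U|+e_V(\eta)$.

Each finite candidate is attained by a record walk, in the third case by concatenation. Conversely, a record walk ending in $U$ stays in $U$. One that ends in $V$ without crossing from $U$ starts at $\star$ and stays in $V$. Any other record walk can be cut at its last crossing into $V$, say at $\eta$. Its second part is a record walk in $V$ ending in a slice $e\le e_V(\eta)$, and its first part has height less than $|U|+e$. This proves the claim.

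The least heights needed in the third case come from the computation in step 1. So $(h,e)$ is a valid summary, and $i\to j$ is present exactly when $e(\star)>-\infty$ for $\sigma[0:8p^2Q-1]$. We repeat this for every pair $i,j$.

4\) *(Task (c).)* The statement is true exactly when $\operatorname{Var}(x_j[t]\mid Y)$ is the same for $Y=Z$ and $Y=Z\cup A$. These variances do not depend on the conditioned values, which we set to zero. We combine Gaussian blocks associatively, as in parallel Kalman filtering [21].

Write the system as $\mathbf x[s]=C\mathbf x[s-1]+D\mathbf x[s]+\mathbf w[s]$, with $\mathbf x[-1]=0$ and centered noise. Its density is proportional to $\exp\big(-\tfrac12\sum_sg(\mathbf x[s-1],\mathbf x[s])\big)$, where

$$g(x,y)=\sum_{l\in[p]}\frac{\big((I-D)y-Cx\big)_l^2}{\operatorname{Var}w_l}.$$

Let $F_U(x,y)$ be the minimum of the sum of $g$ over the slices of $U$, when the preceding slice equals $x$ and the last slice equals $y$. The other slices vary, subject to their coordinates in $Y$ being zero. This is a nonnegative quadratic form in $2p$ variables, and

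$$F_{UV}(x,z)=\min_y\big(F_U(x,y)+F_V(y,z)\big),\tag{4}$$

where $y$ vanishes on the coordinates conditioned in the last slice of $U$.

The form $F_U(0,\cdot)$ is positive definite, because zero noise and a zero initial state give a zero trajectory. So (4) is a Schur complement with positive pivots, and it costs $O(p^3)$ arithmetic operations.

Integrating out Gaussian variables amounts to minimizing over them. For $U=\sigma[0:t]$, the matrix of $F_U(0,\cdot)$ is therefore the precision of $\mathbf x[t]$ given the past part of $Y$. Deleting the present coordinates in $Y$ and inverting gives the required variance.

Both variances are thus computed by an arithmetic circuit of size $\kappa L^{O(1)}$ and depth $L^{O(1)}$. Carrying numerators and denominators separately gives a division-free integer circuit, with the same bounds, whose output $\Delta$ vanishes exactly when the variances agree. By the depth bound, $\Delta$ has at most $2^{L^{O(1)}}$ bits, and hence at most that many prime factors if it is nonzero. Evaluating the circuit modulo a random prime with a sufficiently large polynomial number of bits tests $\Delta=0$ with the stated error [22]. □

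## VI. A Lower Bound for Every Set of Periods

Fix $\Pi$ with $\kappa\ge2$. Let $m$ attain (1), and put $\tau=\tau_m$ and $P=Q_m=\kappa\tau$. We call the time $n\tau$ *station* $n$. Its *offsets* from the faster clocks are

$$\delta_l(n)=n\tau\bmod\tau_l,\qquad 1\le l<m.$$

We first show that a small machine can evaluate a QBF by reading these offsets modulo small numbers. We then turn its runs into d-connecting paths.

### A. Computing with Offsets

**Definition 6.** *An* **offset machine** *has finitely many states, including* start *and the halting states* acc *and* rej. *Its configurations are pairs $(s,n)$ with $s$ a state and $n\in\mathbb N$. Each nonhalting state is of one of two kinds:*

- *A* **step** *specifies a state $s'$ and sends $(s,n)$ to $(s',n+1)$.*
- *A* **query** *specifies $l<m$, a modulus $q$ and a list of states $s_0,\dots,s_{q-1}$. It sends $(s,n)$ to $(s_r,n)$, where $r=\delta_l(n)\bmod q$.*

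**Lemma 2.** *Given $\Pi$ and a QBF $\Phi$ with $1\le N\le\log_2\kappa$ variables, one can construct in polynomial time an offset machine with the following properties. If $\Phi$ is false, the run from $(\mathrm{start},n)$ ends in* rej *for every $n$. If $\Phi$ is true, the run from $(\mathrm{start},0)$ ends in $(\mathrm{acc},\kappa-1)$.*

*Proof.*

1\) *(The offsets determine a counter.)* Put $\nu=n\bmod\kappa$. The integers $P/\tau_1,\dots,P/\tau_m$ have greatest common divisor 1, so we can compute integers $b_l$ with $\sum_{l\le m}b_lP/\tau_l=1$. Multiply this identity by $n\tau$ and reduce modulo $P$. The term $l=m$ vanishes, and with $c_l=(b_lP/\tau_l)\bmod P$ we obtain

$$\nu\tau=\Big(\sum_{l<m}c_l\,\delta_l(n)\Big)\bmod P.\tag{5}$$

2\) *(Queries can read the counter.)* Consider a string listing, in fields of fixed width, every $\delta_l(n)$ modulo each of the first $\lceil\log_2\tau\rceil$ primes. These primes have polynomial magnitude. Append the primes, the constants in (5), the formula $\Phi$ and an index $d$. Let $z_1\cdots z_N$ be the last $N$ bits of $\nu$, most significant first.

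By Fact 3 and (5), each of the predicates

$$\nu=0,\qquad\nu=\kappa-1,\qquad z_d=1,\qquad\psi(z_1,\dots,z_N)$$

is decided from this string by a fixed Turing machine in logarithmic space. Such a machine has polynomially many configurations, which we enumerate and use as states. Its next configuration depends on one input symbol, and that symbol is either a known constant or is determined by one residue. So each of its moves is a query, with all successors equal when the symbol is constant. An offset machine can thus evaluate these predicates without leaving its station.

3\) *(Evaluating $\Phi$.)* Call a truth value *decisive at level $d$* if it is true and the $d$th quantifier is existential, or false and that quantifier is universal. The machine rejects unless $\nu=0$ initially. It then proceeds as follows.

- (i) Set $\beta=\psi(z_1,\dots,z_N)$ and $d=N$.
- (ii) While $d\ge1$, and either $z_d=1$ or $\beta$ is decisive at level $d$, decrease $d$ by one.
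- (iii) If $d\ge1$, step until $z_d=1$ and return to (i). Otherwise, step until $\nu=\kappa-1$, and accept exactly when $\beta$ is true.

Only $\beta$ and $d$ are stored between calls to the predicates, so the machine has polynomial size.

The following invariant holds at (i): whenever $z_d=1$, the subformula fixed by $(z_1,\dots,z_{d-1},0)$ has a value that is not decisive at level $d$. It is vacuous at $\nu=0$. It implies that, throughout (ii), $\beta$ is the value of the subformula fixed by $(z_1,\dots,z_d)$.

If (ii) stops with $d\ge1$, then $z_d=0$ and $\beta$ is not decisive at level $d$. The next station with $z_d=1$ has bits $(z_1,\dots,z_{d-1},1,0,\dots,0)$, so the invariant is preserved. Each return to (i) increases $\nu$ and keeps it below $2^N\le\kappa$. Eventually $d=0$, and then $\beta$ is the value of $\Phi$. □

### B. From Machines to Structures

The construction has two components, and all phases are zero.

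A *ring* of length $q$ and period $\theta$ has hidden processes $\mathrm{in}_i,\mathrm{out}_i$ and sensors $\mathrm{gate}_i$ of period $\theta$, for $i\in[q]$. With indices modulo $q$, its arrows are

$$\mathrm{in}_i\to\mathrm{gate}_i\to\mathrm{out}_i\ \text{ in }\mathcal G^I,\qquad\mathrm{out}_i\to\mathrm{in}_{i+1}\ \text{ in }\mathcal G^C.$$

In $\mathcal G$, a ring consists of $q$ disjoint directed paths. Deleting the measured gate nodes leaves the isolated nodes $(\mathrm{in}_i,0)$ and *segments*, each running from some $(\mathrm{out}_i,n\theta)$ to $(\mathrm{in}_{i+\theta},(n+1)\theta)$.

A *$\theta$-junction* between two hidden processes is a new childless sensor of period $\theta$ that has them as instantaneous parents. Conditioning on a gate cuts a path, whereas conditioning on a junction joins two paths.

For each state $s$ of the machine in Lemma 2, create a hidden parentless process $H_s$. Then add the following, with new rings each time.

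- **For a step from $s$ to $s'$:** a ring of length 1 and period $\tau$, with $\tau$-junctions between $H_s$ and $\mathrm{out}_0$ and between $\mathrm{in}_0$ and $H_{s'}$.
- **For a query $s$ with parameters $l,q$, and each $r\in[q]$:** a ring of length $q$ and a primed ring of length 1, both of period $\tau_l$. Add a $\tau$-junction between $H_s$ and $\mathrm{out}_r$, a $\tau_l$-junction between $\mathrm{out}_0$ and $\mathrm{out}'_0$, and a $\tau$-junction between $\mathrm{out}'_0$ and $H_{s_r}$.
- **A source:** a sensor $a$ of period $\tau$ with instantaneous parent $H_{\mathrm{start}}$.
- **A target:** a ring of length 1 and period $\tau$, a $\tau$-junction between $H_{\mathrm{acc}}$ and $\mathrm{out}_0$, and a sensor $b$ of period $\tau$ with instantaneous parent $\mathrm{in}_0$.

Finally, add one isolated sensor for each period in $\Pi$.

We make this a linear Gaussian CDG by giving every process standard normal noise. A process with one parent has coefficient $1/2$, and a junction has coefficients $+1$ and $-1$. The only feedback loops are the rings, whose gains are below 1, so the system is stable.

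### C. Proof of the Lower Bound

**Theorem 2.** *Given any finite set $\Pi$ of periods and any QBF $\Phi$ with $1\le N\le\log_2\kappa(\Pi)$ variables, the construction above takes time polynomial in their bit lengths. It yields a stable first-order linear Gaussian CDG whose set of periods is exactly $\Pi$, such that:*

- *if $\Phi$ is false, the Granger statement from $a$ to $b$ is implied, and hence true, at every time when $b$ is measured;*
- *if $\Phi$ is true, that statement is false, and hence not implied, at time $P$.*

*Proof.* A step contributes $O(1)$ processes and a query contributes $O(q^2)$, so Lemma 2 gives the time bound.

1\) *(Paths follow the machine.)* Let $\mathcal K$ be the undirected graph on the *state nodes* $(H_s,t)$ and the unmeasured ring nodes. Its edges are the arrows within segments, together with an edge between the two parents of each measured junction node. Identify $(H_s,n\tau)$ with the configuration $(s,n)$. All other state nodes are isolated.

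In a step ring, the segment starting at time $n\tau$ touches exactly the configurations $(s,n)$ and $(s',n+1)$.

In the two rings for a query $s$ and an answer $r$, consider the segments starting at a multiple $t_0$ of $\tau_l$. The primed segment is joined to the unprimed segment that starts at $\mathrm{out}_0$, and there are no other edges between segments. These segments touch state nodes only at a station in $[t_0,t_0+\tau_l)$. Since $\tau_l<\tau$, there is at most one such station. If it is station $n$, then $n\tau-t_0=\delta_l(n)$. The configuration $(s_r,n)$ touches the primed segment, and $(s,n)$ touches the unprimed segment that starts at $\mathrm{out}_{r-\delta_l(n)}$. These two segments are joined exactly when $\delta_l(n)\equiv r\pmod q$.

Each target segment, and each node $(\mathrm{in}_i,0)$, touches at most one state node. Hence two distinct configurations are joined by a path through ring nodes if and only if one is the successor of the other.

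2\) *(False formulas.)* Let $\mathcal K_t$ be the graph of Fact 2 for the Granger statement at a multiple $t$ of $\tau$. A junction node is childless, so it is in the ancestral set only if it lies in $Z$. The only ancestors in slice $t$ are $(b,t)$ and its parent.

Thus $\mathcal K_t$ is a subgraph of $\mathcal K$ with some leaves added. Each measured $(a,n\tau)$ before time $t$ is attached to $(\mathrm{start},n)$. For $t>0$, the node $(b,t)$ is attached to a target segment, whose only state neighbor is $(\mathrm{acc},t/\tau-1)$. For $t=0$, the set $A$ contains no nodes and there is nothing to prove.

If the statement is not implied, then by step 1 a start configuration is connected to an accepting configuration by transitions taken in either direction. Each configuration has at most one successor, so the runs from any two connected configurations meet (this is the usual observation about deterministic machines; see [23]). An accepting configuration has no successor, so the run from the start configuration ends there. By Lemma 2, this cannot happen when $\Phi$ is false.

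3\) *(True formulas.)* The accepting run gives a path from $(a,0)$, through $(\mathrm{acc},\kappa-1)$ and a target segment, to $(b,P)$. All the junctions it uses are measured by time $P-\tau$, so they lie in $Z$. Every interior node of the path is an ancestor of one of these junctions or of $(b,P)$. The path therefore lies in $\mathcal K_P$.

4\) *(There is no cancellation.)* Let $\Lambda$ be the precision matrix of the vertices of $\mathcal K_P$ given $Z$. It is read off from the sum of squared noise terms over the ancestral set. An arrow between two unconditioned nodes contributes $-1/2$ off the diagonal. A junction in $Z$ contributes $-1$ between its parents. So the off-diagonal entries of $\Lambda$ are negative on the edges of $\mathcal K_P$ and zero elsewhere.

Since $\Lambda$ is positive definite, for large $\lambda$ the matrix $\lambda I-\Lambda$ is entrywise nonnegative and has spectral radius below $\lambda$. Then

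$$\Lambda^{-1}=\sum_{n\ge0}\lambda^{-n-1}(\lambda I-\Lambda)^n$$

is strictly positive at every connected pair. When $\Phi$ is true, step 3 gives $\operatorname{Cov}(x_a[0],x_b[P]\mid Z)>0$, so the statement is false. □

### D. Consequences

**Corollary 2.1.** *Let $\Pi_1,\Pi_2,\dots$ be any sequence of period sets, with $\Pi_N$ computable in time $N^{O(1)}$ and $\kappa(\Pi_N)\ge2^N$. Restricted to these period sets, each task in Theorem 1 is PSPACE-hard. If also $\kappa(\Pi_N)\le2^{N+o(N)}$, then under SETH none of them can be done in time $\kappa^{1-\varepsilon}L^{O(1)}$ for any $\varepsilon>0$.*

*Proof.* Apply Theorem 2 to $\Pi_N$ and a formula $\Phi$ in $N$ variables. The resulting input has length $|\Phi|^{O(1)}$, and each of the three tasks decides $\Phi$. With only existential quantifiers, the stated running time would decide satisfiability in time $2^{(1-\varepsilon)N+o(N)}|\Phi|^{O(1)}$. □

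**Corollary 2.2.** *Fix $k\ge2$. With $k$ distinct periods, each task in Theorem 1 can be done in time $Q^{1-1/k}L^{O(1)}$. Under SETH, no smaller exponent of $Q$ is possible.*

*Proof.* The upper bound follows from (3). For the lower bound, let $M=k!\,2^{\lceil N/(k-1)\rceil}$ and $\Pi_N=\{1+iM:1\le i\le k\}$. A prime dividing two of these periods divides $(i-j)M$ for some $0<i-j<k$. It then divides $M$, which is impossible. So the periods are pairwise coprime, and

$$2^N\le\kappa=\tau_1\cdots\tau_{k-1}=O(2^N),\qquad Q=\Theta\big(\kappa^{k/(k-1)}\big).$$

Corollary 2.1 now applies. □

**Corollary 2.3.** *Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time procedure converts a periodically sampled first-order structure and a statement into a strictly spatially latent first-order structure and a statement with the same answer to task (a). This holds even for two periods $K$ and $K+1$, written in binary.*

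*Proof.* The output has $\kappa=1$, so Theorem 1 decides it in polynomial time. Apply Corollary 2.1 with $\Pi_N=\{2^N,2^N+1\}$. □

### E. Discussion

These results concern the statements of a given system, and not the number of samples needed to learn one. The dependence in Theorem 2 can be extremely weak, so the theorem does not exclude fast approximation of directed information.

The lower bounds also apply to any larger class of CDGs that contains the first-order ones, but the algorithm does not cover the unbounded memory permitted in [1]. The corollaries rest on complexity assumptions. The bound in Lemma 1 is unconditional, but it applies only to methods that assemble the schedule from blocks.

## VII. Conclusion

Lifting a multirate system multiplies its size by the least common multiple of its periods. For the statements used in I/O structure learning, we showed that first-order systems can be analyzed at a cost proportional to the beat number instead, up to a polynomial factor. We also showed that every set of periods can encode quantified formulas with up to that many assignments, so the exponent of this cost is optimal under SETH. In the worst case, two slow sensor clocks that are nearly equal are expensive to analyze, whereas any number of clocks whose periods divide one another can be handled in polynomial time.

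## References

[1] J. A. W. B. Costanzo and O. Yağan, "Data driven I/O structure learning with contemporaneous causality," manuscript, 2020.

[2] C. J. Quinn, N. Kiyavash, and T. P. Coleman, "Directed information graphs," *IEEE Trans. Inf. Theory*, vol. 61, no. 12, 2015.

[3] R. D. Shachter, "Bayes-ball: The rational pastime," in *Proc. UAI*, 1998.

[4] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer, "Independence properties of directed Markov fields," *Networks*, vol. 20, 1990.

[5] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. STOC*, 1973.

[6] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[7] A. Chiu, G. Davida, and B. Litow, "Division in logspace-uniform NC¹," *RAIRO Theor. Inform. Appl.*, vol. 35, 2001.

[8] W. Hesse, E. Allender, and D. A. M. Barrington, "Uniform constant-depth threshold circuits for division and iterated multiplication," *J. Comput. Syst. Sci.*, vol. 65, 2002.

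[9] G. M. Kranc, "Input-output analysis of multirate feedback systems," *IRE Trans. Autom. Control*, vol. 3, 1957.

[10] N.-D. Reiter, "$P$-stationary structural equation modeling: Causal effect identification under temporally incomplete observations," arXiv:2611.02252, 2026.

[11] A. Gerhardus, J. Wahl, S. Faltenbacher, U. Ninad, and J. Runge, "Projecting infinite time series graphs to finite marginal graphs using number theory," arXiv:2310.05526, 2023.

[12] E. Jahn, K. Karnik, and L. J. Schulman, "Causal identification in time series models," arXiv:2504.20172, 2025.

[13] A. Hyttinen, S. Plis, M. Järvisalo, F. Eberhardt, and D. Danks, "Causal discovery from subsampled time series data by constraint optimization," arXiv:1602.07970, 2016.

[14] S. W. Mogensen, "Weak equivalence of local independence graphs," arXiv:2302.12541, 2023.

[15] S. Göller and M. Lohrey, "Branching-time model checking of one-counter processes," arXiv:0912.4117, 2009.

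[16] S. Göller and M. Hilaire, "Reachability in two-parametric timed automata with one parameter is EXPSPACE-complete," arXiv:2011.07091, 2020.

[17] P. Austin, S. Bose, N. Mazzocchi, and P. Totzke, "Temporal explorability games," arXiv:2412.16328, 2024.

[18] M. Charikar et al., "The smallest grammar problem," *IEEE Trans. Inf. Theory*, vol. 51, no. 7, 2005.

[19] J. C. Shepherdson, "The reduction of two-way automata to one-way automata," *IBM J. Res. Dev.*, vol. 3, 1959.

[20] M. Lohrey, "Algorithmics on SLP-compressed strings: A survey," *Groups Complexity Cryptology*, vol. 4, 2012.

[21] S. Särkkä and Á. F. García-Fernández, "Temporal parallelization of Bayesian smoothers," *IEEE Trans. Autom. Control*, vol. 66, no. 1, 2021.

[22] A. Schönhage, "On the power of random access machines," in *Proc. ICALP*, 1979.

[23] H. R. Lewis and C. H. Papadimitriou, "Symmetric space-bounded computation," *Theor. Comput. Sci.*, vol. 19, 1982.
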